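\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}[1]{GF(#1)}
\newcommand{\Rk}{\operatorname{Rk}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The minimum rank distance of random codes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Loidreau's theorem on the minimum rank distance $d$ of a random code of $M$ matrices of size $m\times n$ over $\F{q}$, $n\le m$. One argument covers $\F{q}$-linear codes, for which we put $N=M-1$, and unrestricted codes, for which we put $N=M(M-1)/2$. We assume that $q^n\le N\le q^{\alpha mn}$ for a fixed $\alpha<1$, and we let $n$ tend to infinity. We show that $d$ takes one of two explicit consecutive values with probability tending to $1$. Its mean is within $3/2+o(1)$ of the smaller root of $(m-x)(n-x)=\log_qN$, and its variance is at most $1/4+o(1)$. We also prove in a few lines that rank metric has no nontrivial perfect codes.
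\end{abstract}

\section{Introduction}

Codes in rank metric go back to Delsarte \cite{Delsarte} and Gabidulin \cite{Gabidulin}. Their words are matrices over a finite field, and two words are close when their difference has small rank. In 2006, Loidreau \cite[Theorem 2]{L06} located the minimum distance of a random code, $\F{q}$-linear or not. For a wide range of sizes, recalled in Section \ref{S:random}, its mean is $\mathcal{M}_n+O(1)$ and its variance is $O(\mathcal{M}_n)$, where $\mathcal{M}_n$ is explicit. His argument starts from a formula for the whole distribution of the distance and estimates it term by term. That formula treats the distances between codewords as mutually independent, which they are not (Remark \ref{R:gap}). The average distance is also studied in the later article \cite{L14}; we have seen only its abstract, and our comparisons are with \cite{L06}.

The classical way to avoid mutual independence is to use first and second moments, see Barg and Forney \cite{BF} for Hamming metric. In this way Tan, Balzano and Draper \cite{TBD} found the distance of random linear codes of $n\times n$ matrices of fixed rate, up to an error $o(n)$. The closest results valid for all parameters are those of Gruica and Ravagnani \cite[Theorem 3.8]{GR} and of Gruica, Horlemann, Ravagnani and Willenborg \cite[Theorems 2.1 and 2.3]{GHRW}. They bound the number of codes of small distance by counting in bipartite graphs. The linear case uses Gaussian binomials, and the nonlinear case needs a separate count of three types of pairs of pairs of words. Combining these bounds with the volume estimate of Gadouleau and Yan \cite[Lemma 5]{GY}, and then locating the threshold, is the shortest rigorous route to the theorem that we know from the literature.

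Our proof also uses two moments and the volume estimate, and we claim neither as new. It is shorter because of two observations.
\begin{itemize}
\item If words or generators are drawn independently, then in both models the distance is the least rank in a family of pairwise independent uniform matrices. A repeated word or a linear dependence is just a matrix of rank $0$, so the bound which excludes small ranks excludes it too. No codes are counted, no covariance term survives, and degenerate draws need no estimate of their own.
\item The number $\mathcal{M}_n$ is a root of $(m-x)(n-x)=\log_qN$. In this factored form one sees that half a step away from the root already changes the volume of a ball by a large factor. It is therefore enough to examine two radii, and there are no tails to sum.
\end{itemize}
The conclusion is also stronger than the original one, since the variance turns out to be bounded.

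In Section \ref{S:balls} we prove the volume estimate, without the formula for the number of matrices of given rank. In Section \ref{S:perfect}, which is not needed afterwards, we use the same idea to recover the non-existence of nontrivial perfect codes. In Section \ref{S:random} we state and prove the theorem. No result of the cited papers is assumed.

\section{Balls in rank metric}\label{S:balls}

After choosing a basis of $\F{q^m}$ over $\F{q}$, we regard the vectors of $\F{q^m}^n$ as $m\times n$ matrices over $\F{q}$. Transposition preserves rank, so we take $n\le m$.

\begin{defi}
An $(n,M,d)_r$-code is a set of $M\ge2$ such matrices in which the least value of $\Rk(X-Y)$, over distinct words $X,Y$, is $d$.
\end{defi}

Let $\mathcal{B}_t$ be the number of matrices of rank at most $t$, and put
\[
p_t=\mathcal{B}_t/q^{mn},\qquad f(x)=(m-x)(n-x).
\]
The following estimate is known \cite[Lemma 5]{GY}, and the argument for the lower bound is the one given there.

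\begin{prop}\label{P:ball}
For $t=0,\ldots,n$, we have $q^{-f(t)}\le p_t\le4q^{-f(t)}$.
\end{prop}

\begin{proof}
Note that $mn-f(t)=(m+n)t-t^2$.
\begin{itemize}
\item {\em Lower bound:} Choose the first $t$ columns freely, fix a $t$-dimensional space containing them, and choose the other columns in that space. This gives $q^{mt+t(n-t)}$ distinct matrices of rank at most $t$.
\item {\em Upper bound:} A matrix of rank at most $t$ is a product $UV$, where $U$ is $m\times t$ and $V$ is $t\times n$ of rank $t$. The pairs $(UG^{-1},GV)$ with $G\in GL_t(q)$ are distinct and have the same product. Hence $\mathcal{B}_t\,|GL_t(q)|\le q^{(m+n)t}$, and it remains to observe that
\[
q^{-t^2}|GL_t(q)|=\prod_{j=1}^t(1-q^{-j})\ge\frac12\Bigl(1-\sum_{j\ge2}2^{-j}\Bigr)=\frac14 .\qedhere
\]
\end{itemize}
\end{proof}

\section{Perfect codes}\label{S:perfect}

An $(n,M,d)_r$-code is {\em perfect} if $M\mathcal{B}_t=q^{mn}$ for $t=\lfloor(d-1)/2\rfloor$. The next result is known \cite{Chen,L06}. As in \cite{L06}, we compare the Singleton bound with the volume of a ball. The inequality $\mathcal{B}_t<q^{2mt}$ appears in the proof of \cite[Proposition 1]{GY}. Both \cite{L06} and \cite{GY} treat $t=1$ separately, which the factorization $UV$ makes unnecessary.

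\begin{prop}
The only perfect code with at least two words is the whole space.
\end{prop}

\begin{proof}
If $t=0$, a perfect code has $M=q^{mn}$. Let $t\ge1$. Since $2t<d\le n$, distinct words remain distinct when their last $2t$ columns are erased, so $M\le q^{m(n-2t)}$. The map $(U,V)\mapsto UV$, on all pairs of sizes $m\times t$ and $t\times n$, reaches every matrix of rank at most $t$, and reaches $0$ more than once. Thus $\mathcal{B}_t<q^{(m+n)t}\le q^{2mt}$, and $M\mathcal{B}_t<q^{mn}$.
\end{proof}

\section{Random codes}\label{S:random}

We work with exactly the two models of \cite{L06}.

\begin{defi}\label{D:random}\hfill
\begin{itemize}
\item An {\em unrestricted random code} consists of $M$ distinct matrices, chosen uniformly. We put $N=M(M-1)/2$.
\item A {\em random $\F{q}$-linear code} of size $M=q^K$ is the span of $K$ linearly independent matrices, chosen uniformly. We put $N=M-1$.
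\end{itemize}
\end{defi}

\begin{theorem}\label{T:main}
Let $\alpha<1$ and $m\ge n\ge\max\{4,1/(1-\alpha)\}$. Let $d$ be the minimum rank distance of a random code of either kind, with $q^n\le N\le q^{\alpha mn}$. Put
\[
\mathcal{M}_n=\frac{m+n}{2}-\sqrt{\frac{(m-n)^2}{4}+\log_qN},\qquad
k=\Bigl\lfloor\mathcal{M}_n+\frac12\Bigr\rfloor,\qquad
\varepsilon_n=6\cdot2^{-\sqrt n/2}.
\]
Then $\Pr(d\notin\{k,k+1\})\le\varepsilon_n$, and
\[
|E(d)-\mathcal{M}_n|\le\frac32+n\varepsilon_n,\qquad
\Var(d)\le\frac14+n^2\varepsilon_n .
\]
In particular, $E(d)=\mathcal{M}_n+O(1)$ and $\Var(d)=O(\mathcal{M}_n)$ as $n\to\infty$, uniformly in $q$, $m$ and $N$.
\end{theorem}

Theorem 2 of \cite{L06} asserts the last two estimates when $3\log_q(n)\,q^{m+n}\le N\le q^{\alpha mn}$. Since $\log_qn\ge1/q$ for $n\ge2$, that hypothesis implies ours.

For linear codes, the distance can be compared with the one guaranteed by the Gilbert--Varshamov bound, namely $d_{GV}=\min\{t : M\mathcal{B}_t\ge q^{mn}\}$.

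\begin{corollary}\label{C:GV}
Under the hypotheses of the theorem, and if $n>36$, a random $\F{q}$-linear code satisfies $|d-d_{GV}|\le1$ with probability at least $1-\varepsilon_n$.
\end{corollary}

\subsection{A bound common to both models}

Let $X_1,X_2,\ldots$ be independent uniform $m\times n$ matrices. We define a list $Y_1,\ldots,Y_L$ as follows.
\begin{itemize}
\item {\em Unrestricted codes:} the differences $X_i-X_j$ with $1\le i<j\le M$. Here $L=N$.
\item {\em Linear codes:} the sums $\sum_{i=1}^Ka_iX_i$, with one nonzero vector $a$ taken from each one-dimensional subspace of $\F{q}^K$. Here $L=N/(q-1)$.
\end{itemize}
Let $D=\min_\ell\Rk(Y_\ell)$. The event $D>0$ says precisely that $X_1,\ldots,X_M$ are distinct, or that $X_1,\ldots,X_K$ are linearly independent. Given this event, they define a random code in the sense of Definition \ref{D:random}, whose minimum distance is $D$. Thus, for any set $S$ of positive integers,
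\begin{equation}\label{E:transfer}
\Pr(d\in S)=\frac{\Pr(D\in S)}{\Pr(D>0)}\ge\Pr(D\in S).
\end{equation}

\begin{lemma}\label{L:moments}
For $t=0,\ldots,n$, we have
\[
\Pr(D\le t)\le Lp_t\le4Nq^{-f(t)},\qquad
\Pr(D>t)\le\frac1{Lp_t}\le\frac{q}{Nq^{-f(t)}}.
\]
\end{lemma}

\begin{proof}
Any two members of the list are linear combinations of the $X_i$ with linearly independent coefficient vectors. The linear map sending the $X_i$ to this pair of matrices is therefore onto, and its fibres have equal size. So the $Y_\ell$ are uniform and pairwise independent. The number $Z$ of indices $\ell$ with $\Rk(Y_\ell)\le t$ then has mean $Lp_t$ and variance $Lp_t(1-p_t)$. Markov's inequality gives $\Pr(Z\ge1)\le Lp_t$, and Chebyshev's gives $\Pr(Z=0)\le1/(Lp_t)$. We conclude with Proposition \ref{P:ball} and $N/q\le L\le N$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{T:main}]
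Write $\mu=\mathcal{M}_n$, so that $\mu\le n$ and $f(\mu)=\log_qN$. The function $f$ decreases on $(-\infty,n]$, and $f(1/2)\ge mn-m\ge\alpha mn\ge f(\mu)$. Hence $\mu\ge1/2$ and $1\le k\le n$.

For $t\le n$ we have
\[
f(t)-f(\mu)=(\mu-t)(m+n-t-\mu),\qquad
m+n-t-\mu\ge m-\mu\ge\sqrt{f(\mu)}\ge\sqrt n .
\]
As $k-1\le\mu-1/2$ and $k+1\ge\mu+1/2$, it follows that
\begin{equation}\label{E:radii}
Nq^{-f(k-1)}\le q^{-\sqrt n/2},\qquad\text{and}\qquad
Nq^{-f(k+1)}\ge q^{\sqrt n/2}\quad\text{if }k<n .
\end{equation}
If $k=n$, the event $D>k+1$ is empty. In all cases, \eqref{E:transfer} and Lemma \ref{L:moments} give
\[
\Pr(d\notin\{k,k+1\})\le\Pr(D\le k-1)+\Pr(D>k+1)
\le4q^{-\sqrt n/2}+q^{1-\sqrt n/2}\le\varepsilon_n,
\]
where the last step uses $q\ge2$ and $n\ge4$.

When $d\in\{k,k+1\}$, we have $|d-\mu|\le3/2$ and $|d-k-1/2|=1/2$. Both quantities are always at most $n$. Therefore
\[
|E(d)-\mu|\le\frac32+n\varepsilon_n,\qquad
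\Var(d)\le E\bigl((d-k-\tfrac12)^2\bigr)\le\frac14+n^2\varepsilon_n .
\]
The last assertion follows from $n^2\varepsilon_n\to0$ and $\mu\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:GV}]
Here $N\le M\le2N$. By Proposition \ref{P:ball} and \eqref{E:radii}, we have $Mp_{k-1}\le8q^{-\sqrt n/2}<1$, and $Mp_{k+1}\ge1$ if $k<n$. Since $d_{GV}\le n$, this gives $d_{GV}\in\{k,k+1\}$, and the theorem applies.
\end{proof}

\begin{remark}\label{R:gap}
The $Y_\ell$ are not mutually independent in general. The formula $\Pr(d>t)=(1-p_t)^N$ used in \cite{L06} would give the event $d=n$ a positive probability for every $M$. But when $M>q^m$, two words have the same first column, so $d<n$. The proof above shows that the theorem does not depend on that formula.
\end{remark}

\begin{remark}
For unrestricted codes the constant $1/4$ cannot be lowered. Fix $q$, take $m=n$ large and $t=\lfloor n/2\rfloor$, and let $M$ be the least size for which $\Pr(D\le t)\ge1/2$. Lemma \ref{L:moments}, for the sizes $M$ and $M-1$, gives $\binom M2p_t\ge1/2$ and $\binom{M-1}2p_t<2$. Thus $M=\Theta(p_t^{-1/2})$ and $\log_qN=n^2/4+O(n)$, so the theorem applies with $\alpha=1/2$. The last word adds at most $Mp_t=o(1)$ to $\Pr(D\le t)$, and $\Pr(D=0)\le Nq^{-n^2}=o(1)$. Hence $\Pr(d\le t)\to1/2$. As $d$ is an integer, $\Var(d)\ge\Pr(d\le t)\Pr(d>t)\to1/4$.
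\end{remark}

\section{Conclusion}

For $q^n\le N\le q^{\alpha mn}$ and large $n$, pairwise independence and the volumes of two balls confine the minimum rank distance of a random code, with high probability, to two consecutive values. The estimates of \cite{L06} for the mean and the variance follow in both models.

The argument does not determine how the probability is shared between the two values when $Lp_k$ is of order $1$. This requires more than two moments. For linear codes in Hamming metric, the corresponding distribution is studied in \cite{HHLT}.

\end{document}
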